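# Minimax Online Learning from Stale Gradients through Local Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning systems that compute gradients in parallel receive each gradient some $\tau$ rounds late. For smooth i.i.d. losses this costs only an additive term, but on an adversarial stream it raises the regret from $\sqrt T$ to $\sqrt{\tau T}$. Local permutations, which let the learner move each loss by at most $M$ positions, can reduce this penalty. The existing guarantee, however, requires the entire loss function as feedback. We determine the minimax regret when the learner receives only the gradient at the point it played. For $\beta$-smooth convex losses, $M\gtrsim\tau\log\log\tau$ and $T\gtrsim\tau^2\log\log\tau$, it is
$$\Theta\Big(\sqrt T+\min\Big\{\sqrt{\tau T},\ \tau\beta^{1/3}+\frac{\beta\tau^2}{M}\Big\}\Big).$$
We also determine it up to constants for $M=O(\tau)$, and up to a factor $O((\log\log\tau)^4)$ in every remaining case. In particular, a window nearly linear in the delay removes the cost of staleness for smooth losses, whereas no window helps for nonsmooth losses.

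## 1 Introduction

When examples arrive faster than one processor can handle them, a learner has to keep many gradient computations in flight. Each prediction is then made without the most recent gradients. If the losses are smooth and i.i.d., this staleness is asymptotically harmless [1, 5]. If they are adversarial, the optimal regret is $\Theta(\sqrt{\tau T})$, even for linear losses [9, 18].

Many systems can buffer their requests and answer them slightly out of order. Shamir and Szlak [15] modelled this by letting the learner move each loss by at most $M$ positions, and showed that $M=\tau^2$ restores regret $O(\sqrt T)$. Their learner receives each delayed loss *function* and differentiates it at the current iterate. They set aside as more difficult the case in which only the stale *gradient* is returned. That is the relevant case when the delay is the time needed to compute the gradient.

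Two questions therefore remain for stale gradients: (1) can reordering improve on $\sqrt{\tau T}$ at all, and (2) if so, how does the optimal regret depend on the window? We answer both. The regret is governed by a *sampling* term, which pays for learning which losses the buffer contains, and an *optimization* term, which pays for minimizing them with few sequential gradient steps. The sampling term falls to $\sqrt T$ once $M$ is of order $\tau\log\log\tau$. The optimization term decays like $1/M$ until it reaches a floor that no permutation removes.

To attain the $1/M$ rate, we run an accelerated method on the buffered losses. Every gradient query is also a prediction that incurs loss, and each loss can be queried only once. We control the cost of the queries by making the batch sizes proportional to the cumulative weights of the method. We handle the single pass by measuring progress on the losses that have not yet been served.

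## 2 Feedback Models for Local Permutations

Let $W\subset\mathbb R^d$ be closed and convex with Euclidean diameter at most 1, and let $\Pi$ be the projection onto $W$. An oblivious adversary fixes convex, 1-Lipschitz functions $h_0,\dots,h_{T-1}$ on $\mathbb R^d$ whose gradients are $\beta$-Lipschitz. The learner knows $W$, $\beta$ and the integers $T\ge\tau\ge1$ and $M\ge0$.

**Window condition:** Before play, the learner draws a permutation $\sigma$ with $|\sigma(t)-t|\le M$ for all $t$. In round $\sigma(t)$ it *serves* $h_t$ by choosing a point $w_{\sigma(t)}\in W$. Its regret is
$$\max_{u\in W}\ \mathbb E\sum_t\big[h_t(w_{\sigma(t)})-h_t(u)\big].$$

### 2.1 Delayed functions

In the model of [15], the function served in round $s$ is known from round $s+\tau$ on. (In our convention $\tau=1$ means no delay.) That paper proves regret $O(\sqrt T(1+\tau/\sqrt M))$ for $M\ge\tau$, without smoothness. It also proves a lower bound $\Omega(\sqrt{\tau T})$ for $M<\tau/3$, using linear losses.

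### 2.2 Stale gradients

In our model, the learner receives only $\nabla h_t(w_{\sigma(t)})$, and may use it from round $\sigma(t)+\tau$ on. We write $R=R(T,\tau,M,\beta)$ for the minimax regret, in the worst case over $d$ and $W$.

**Baseline:** Any $n$ losses can be dealt cyclically to $\tau$ copies of online gradient descent, so that no copy experiences a delay [18]. A copy that receives $n'$ losses has regret at most $\sqrt{n'}$, so the total is at most $\sqrt{\tau n}$. Hence $R\le\sqrt{\tau T}$ always.

## 3 Theoretical Analysis

We state the results here, describe the algorithms in Section 4, and give all proofs in the appendix. Constants in the theorems are universal. Define
$$k=\lfloor M/\tau\rfloor+1,\qquad \Delta=k\tau-M\in[1,\tau],\qquad \alpha_j=\frac1{2-2^{1-j}},\qquad \Lambda=\lceil\log_2\log_2(\tau+2)\rceil .$$
The sampling and optimization terms are
$$S=\sqrt{T/\tau}\,\big(\Delta^{\alpha_k}+\tau^{\alpha_{k+1}}\big),\qquad Q=\min\Big\{\sqrt{\tau T},\ \tau\Big(1+\beta^{1/3}+\frac\beta k\Big)\Big\}.$$
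Since $\alpha_j=\frac12+\frac1{2^{j+1}-2}$, we always have $S\ge\sqrt T$, and $S\le4\sqrt T$ once $k\ge\Lambda$. For $M=0,\tau,2\tau$, the ratio $S/\sqrt T$ has order $\tau^{1/2},\tau^{1/6},\tau^{1/14}$ respectively.

### 3.1 Regret under stale gradients

**Lower bounds.** A segment of about $M$ losses must be served within $O(M)$ rounds. This leaves time for only $O(k)$ sequential gradient steps on it.

**Theorem 1** (stale gradients, cost of optimization). *$R=\Omega(Q)$, even if loss values are returned with the gradients.*

Independently, the learner has only a few chances to sample a segment before it must serve a large part of it.

**Theorem 2** (stale gradients, cost of sampling). *$R=\Omega(S)$, even for linear losses.*

**Upper bounds.** We use one algorithm for long windows and another for short ones.

**Theorem 3** (long windows, accelerated regret). *For every integer $r\ge2\Lambda$ with $3r\tau\le M$,*
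$$R\le404\sqrt T+152\,\frac{\beta\tau}r+3\tau\sqrt r .$$

For short windows, a constant factor in $M$ changes the exponent of $\tau$ in $S$. The second algorithm therefore has to use essentially the whole window.

**Theorem 4** (short windows, exact exponents). *If $M<6\Lambda\tau$, then $R=O(k^2S+k^3\beta\tau+k\tau)$.*

Together these give our main result.

**Theorem 5** (stale gradients, minimax regret). *For all $T\ge\tau\ge1$, $M\ge0$ and $\beta\ge0$,*
$$\Omega(S+Q)\ \le\ R\ \le\ O\big(\min\{k,\Lambda\}^4\,(S+Q)\big).$$
*If $M\ge6\Lambda\tau$ and $T\ge\Lambda\tau^2$, then*
$$R=\Theta\Big(\sqrt T+\min\Big\{\sqrt{\tau T},\ \tau\beta^{1/3}+\frac{\beta\tau^2}M\Big\}\Big).$$

**Corollary 6** (window needed for undelayed regret). *Let $\tau\to\infty$ with $T\ge\Lambda\tau^2$. Some window achieves regret $O(\sqrt T)$ if and only if $\beta=O(T^{3/2}/\tau^3)$. In that case, a window of order $\tau\log\log\tau+\beta\tau^2/\sqrt T$ is necessary and sufficient.*

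### 3.2 Comparison of functions and gradients

Shamir and Szlak asked whether a window of order $\tau^2$ is needed for regret $O(\sqrt T)$. They also conjectured that $M=O(\tau)$ allows no significant improvement on $\sqrt{\tau T}$. For $\beta=O(1)$, which includes the linear losses of their lower bound, neither limitation holds, even with our weaker feedback. The window $M=\tau$ already gives $\Theta(\tau^{1/6}\sqrt T+\tau)$, and Corollary 6 replaces $\tau^2$ by $\tau\log\log\tau$.

Without smoothness, the two models separate. Taking $\beta=T^{3/2}$ in Theorem 1 shows that stale gradients force regret $\Omega(\sqrt{\tau T})$ on Lipschitz losses, even when arbitrary permutations are allowed. Delayed functions permit $O(\sqrt T)$ on the same class.

## 4 Two Reordering Algorithms

Both algorithms use optimistic follow-the-regularized-leader [12]. Its inputs are a center $x\in W$, a parameter $\mu\ge0$, weights $a_i>0$ with partial sums $A_i$, vectors $g_i$ and hints $\tilde g_i$. It computes
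$$z_i=\Pi\Big(x-\frac{\sum_{j<i}a_jg_j+a_i\tilde g_i}{1+\mu A_i}\Big),\qquad z_i^+=\Pi\Big(x-\frac{\sum_{j\le i}a_jg_j}{1+\mu A_i}\Big).\tag{1}$$

### 4.1 Long windows

**Parameters:** Let $H=\max\{4\beta,\ r\sqrt T/\tau\}$ and $\mu=2H/r^2$. Set $A_0=0$ and
$$\theta_1=\frac1\tau,\qquad\theta_{i+1}=\theta_i+\sqrt{\theta_i},\qquad A_i=\frac{\theta_i}H,\qquad a_i=A_i-A_{i-1},\qquad n_i=\frac{\tau\theta_i}{r^2}.$$
Each step increases $\sqrt{\theta_i}$ by at most $1/2$, so $n_i\le\tau$ for $i\le r$. While $\theta_i\ll1$, the recursion essentially takes square roots, and the batch sizes $n_i$ follow the grid used in batched bandits. Afterwards it produces the quadratic weights of an accelerated method.

**Serving a block:** A block consists of $B=2r\tau$ consecutive losses and has a center $x$, chosen arbitrarily for the first block. With $g_0=0$, do the following for $i=1,\dots,r$.

1. Compute $z_i$ from (1) with hint $g_{i-1}$, and put $w_i=A_i^{-1}\sum_{j\le i}a_jz_j$.
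2. Independently draw $N_i\in\{\lfloor n_i\rfloor,\lceil n_i\rceil\}$ with mean $n_i$.
3. Serve at $w_i$ a uniformly random batch of $N_i$ unserved losses of the block. Let $g_i$ be the sum of their gradients divided by $n_i$.

All remaining losses of the block are served at $w_r$. The next block has center $z_r^+$.

**Ensuring the window condition:** If $T<3r\tau$, use the baseline. Otherwise, hold back the first $r\tau$ losses and cut the rest into blocks, leaving a tail of fewer than $B$ losses.

Each block is assigned a period of $B$ rounds. In that period, each of its $r$ batches is followed by $\tau$ losses held back earlier. The period is completed with further losses of the block, so exactly $r\tau$ of its losses are held back for the next period. After the last period, we serve the remaining held-back losses and then the tail. The initial $r\tau$ losses and the tail use the baseline.

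Every $g_i$ arrives before it is needed, and the permutation can be drawn before play. Block $b\ge1$ has indices in $[(b-1)B+r\tau,\ bB+r\tau)$ and is served in rounds $[(b-1)B,\ (b+1)B)$. Hence no loss moves by more than $3r\tau$.

### 4.2 Short windows

**Parameters:** Take $K\ge1$ and integers $1=m_{K+1}\mid m_K\mid\dots\mid m_0=L$ with $L\ge\tau$. In this algorithm we write $n_j=L/m_j$, $\rho_j=m_j/m_{j+1}$ and $c=n_1+\dots+n_K$. We require
$$\max\{KL-c,\ c\}+m_1\le M.\tag{2}$$
We also take $\Gamma>0$ with $\Gamma\ge4\beta L$, and set $\eta=1/(4(K+2)^3\Gamma)$.

**Schedule:** A *$j$-cell* is an integer interval $[lm_j,(l+1)m_j)$. The 0-cells are called blocks. The *level* $\ell(i)$ of an index $i$ is the least $j\ge1$ with $m_j\mid i$.

Let $T'=L\lfloor T/L\rfloor$. The learner treats $h_t$ as the zero function for every integer $t\notin[M,T'-M)$. This affects at most $2M+L$ real losses, which are served at arbitrary points. If $T'<2M$, this covers all losses and we use the identity permutation.

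Otherwise, shuffle each 1-cell uniformly and independently, and call the resulting sequence $(f_i)_{i\in\mathbb Z}$. Assign $f_i$ to round
$$P(i)=i+c-(K+1-\ell(i))L .$$

**Ensuring the window condition:** Since $\ell$ is $L$-periodic, $P$ is a bijection of $\mathbb Z$. By (2), the shuffle and $P$ together move no loss by more than $M$.

It remains to restrict the schedule to $[0,T)$. Exactly $c$ indices $i\ge0$ have $P(i)<c$, and every $i<0$ has $P(i)<c$. Hence equally many losses cross the boundary at 0 in each direction. Pair them and exchange their rounds. Each new displacement lies between the two old ones, so the window condition is preserved.

Do the same at $T'$, and serve the losses in $[T',T)$ in place. Only losses treated as zero are moved by these changes, and their gradients need no feedback.

**Predictions:** Write $w_i$ for the point assigned to $f_i$, and $g_i=\nabla f_i(w_i)$. Fix $x_0\in W$, let $x_b=x_0$ for $b<0$, and put
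$$x_{b+1}=\Pi\Big(x_b-\eta\sum_{i\in\text{block }b}g_i\Big),\qquad y_b=x_{b-K-1}.$$
In block $b$, the losses of level 1 are served at $y_b$. For each $1\le j\le K$, run a fresh copy of (1) with center $y_b$, zero hints, constant weights $\rho_j/\Gamma$ and $\mu=\Gamma/n_{j+1}$. This copy takes one step per $j$-cell $I$ of the block. It outputs a point $p_I$, and is then given $g_{\min I}$. The $\rho_j-1$ losses of level $j+1$ in $I$ are served at $p_I$.

Computing $w_i$ requires gradients $g_{i'}$ of two kinds: those with $i'<i$ and $\ell(i')<\ell(i)$, and those with $i'<i-(K+1)L$. In both cases $P(i')<P(i)-L$, so they arrive in time.

## 5 Related Work and Discussion

The closest work is [15], which introduced local permutations and the idea of serving a random part of a block early in order to predict the rest. Without reordering, delayed gradients are well understood; see [9] and the recent reduction in [13]. Additive delay penalties are known for i.i.d. smooth losses [1, 5], and [2] studies delayed prediction in a fully random order. We know of no earlier bound below $\sqrt{\tau T}$ for general smooth adversarial losses with stale gradients and a bounded window.

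Our proofs use several existing ideas.

- Acceleration by optimism and averaging, with gradients queried at the averaged point, is due to Cutkosky [4] and Joulani et al. [8]. The cancellation of Bregman divergences in Lemma A.2 follows [8].
- Taking an approximate proximal step on each block resembles minibatch-prox [17].
- The exponents $\alpha_j$ and the square-root grid come from learning with few batches [3, 11].
- Theorem 1 uses Nemirovski's hard function [10] with local smoothing [6, 7]. Related lower bounds for stochastic optimization with delays appear in [19].

Earlier analyses of sampling without replacement use uniform convergence [14] or algorithmic stability [16]. Lemma A.2 needs neither, because it evaluates each iterate only on losses that were not used to compute it.

Our bounds leave a gap of $O(k^4)$ for windows below $6\Lambda\tau$, and a gap of $O(\sqrt\Lambda)$ for longer windows when $T<\Lambda\tau^2$. The lower bounds use a dimension that grows with $T$, so better rates may be possible in fixed dimension.

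## 6 Appendix

Both lower bounds use random instances. In their proofs we may therefore fix the learner's randomness, including $\sigma$.

**Theorem 1** (stale gradients, cost of optimization). *$R=\Omega(Q)$.*

*Proof.* On $W=[-\frac12,\frac12]$, let all losses equal $w\mapsto\pm w$ with one common random sign. The first $\tau$ rounds have expected excess loss $1/2$ each, and no round has negative excess. So $R\ge\tau/2$, which proves the theorem for $\beta<24$. Assume from now on that $\beta\ge24$.

*Construction.* Take positive integers $J,m$ with
$$\beta\ge24\,m\sqrt{Jm},\tag{3}$$
and $J$ disjoint segments of indices. Losses outside the segments are zero. For each $b\le J$ and $j\le m$, create a separate group of $n\ge Tm\beta^2$ coordinates. Let $e_{b,j}$ be an independent, uniformly random standard basis vector from that group. Let $W$ be the ball of radius $1/2$ about the origin, and put
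$$s=\frac1{2\sqrt{Jm}},\qquad u=-s\sum_{b,j}e_{b,j}\in W,$$
$$G_b^i(w)=\max\Big\{-s,\ \max_{j\le i}\Big(\langle e_{b,j},w\rangle-\frac{4j}\beta\Big)\Big\},\qquad E_b^i(w)=\min_{y}\Big\{G_b^i(y)+\frac\beta2\|y-w\|^2\Big\}.$$
Every loss in segment $b$ equals $E_b^m$.

As the Moreau envelope of a convex 1-Lipschitz function, $E_b^i$ is convex, 1-Lipschitz and $\beta$-smooth, and it satisfies $G_b^i-\frac1{2\beta}\le E_b^i\le G_b^i$. The minimizer $y$ lies within $1/\beta$ of $w$, and the gradient is $\beta(w-y)$. Moreover $E_b^m\ge-s=E_b^m(u)$, so no round has negative excess over $u$.

Call $w$ *$i$-blind* for segment $b$ if $|\langle e_{b,j},w\rangle|\le1/\beta$ for all $j\ge i$. Within distance $1/\beta$ of such a point, term $i$ of the inner maximum dominates all later terms. Hence $E_b^m$ and $E_b^i$ have the same value and gradient at $w$. By (3), we also have
$$E_b^m(w)\ge-\frac{1+4m+1/2}{\beta}\ge-\frac{6m}\beta\ge-\frac s2 .$$

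*Information.* Fix $b$ and the vectors of all other segments. Starting from the first round that serves segment $b$, mark off $m$ epochs of $\tau$ rounds. Call the losses of the segment served in these epochs *early*.

Consider a modified run in which the early losses of epoch $i$ are answered using $E_b^i$. In this run, the predictions in epoch $i$ depend only on $e_{b,1},\dots,e_{b,i-1}$. A point of $W$ has at most $\beta^2/4$ coordinates of magnitude above $1/\beta$. By a union bound, with probability at least $1/2$, every prediction in every epoch $i$ is $i$-blind.

On that event, induction over rounds shows that the true and modified runs coincide throughout these epochs. Each early loss therefore has expected excess at least $s/4$, and
$$R\ge\frac{\text{number of early losses}}{8\sqrt{Jm}}.\tag{4}$$

*One segment.* Take $J=1$, with the segment containing all losses, and $m=\lfloor\min\{T/\tau,(\beta/24)^{2/3}\}\rfloor$. There are $m\tau$ early losses, so (4) gives
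$$R=\Omega\big(\min\{\sqrt{\tau T},\ \tau\beta^{1/3}\}\big).\tag{5}$$

*Many segments.* Take $m=3k$ and $J=\lfloor\min\{T/(k\tau),\ \beta^2/(125^2k^3)\}\rfloor$, with segments of length $k\tau$. Suppose that $J\ge1$. Then (3) holds. Each segment is served within $k\tau+2M<m\tau$ rounds, so all its losses are early. Now (4) gives
$$R\ge\frac{\tau\sqrt{Jk}}{8\sqrt3}=\Omega\big(\min\{\sqrt{\tau T},\ \beta\tau/k\}\big).$$

If $J=0$, the same asymptotic bound follows from (5). Indeed, either $\beta<125k^{3/2}$, in which case $\beta/k\le25\beta^{1/3}$, or $k>T/\tau$, in which case
$$\min\{\sqrt{\tau T},\ \beta\tau/k\}\le(\sqrt{\tau T})^{2/3}(\beta\tau^2/T)^{1/3}=\tau\beta^{1/3}.$$
Combining the three lower bounds proves the theorem. ∎

**Theorem 2** (stale gradients, cost of sampling). *$R=\Omega(S)$.*

*Proof.* Let $K\ge1$ and $1\le\delta\le\tau$ be integers with $M\le M':=K\tau-\delta$. We show that $R=\Omega(\delta^{\alpha_K}\sqrt{T/\tau})$. The theorem follows by taking $(K,\delta)=(k,\Delta)$ and $(K,\delta)=(k+1,\tau)$.

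If $\delta^{\alpha_K-1/2}<6$, it suffices to prove $R\ge\sqrt T/2$. For this, take the cube of half-width $1/(2\sqrt T)$ in $\mathbb R^T$, and let $h_t$ be coordinate $t$ multiplied by an independent random sign.

Otherwise, put $\nu_j=16^{-j}Z^{1-2^{-j}}$ for $0\le j\le K$, where $Z$ is chosen so that $\nu_K=\delta/2$. Then $\nu_0=1$ and $Z^{2^{-K}}\ge\delta^{1/(2^K-1)}\ge36$. Hence $\nu_j\ge2\nu_{j-1}$, and
$$\sum_{j=1}^K\nu_j<\delta,\qquad\frac{\nu_j}{\sqrt{\nu_{j-1}}}=4^{-j-1}\sqrt Z\ge\frac{4^{K-j}\delta^{\alpha_K}}8.\tag{6}$$

*Construction.* Cut the indices into $N=\lceil T/\tau\rceil$ blocks $[b\tau,(b+1)\tau)$, the last possibly incomplete. Let $\lambda_j=2^{j-K-1}$. For each block $b$ and each $1\le j\le K$, create a group of $d_j=\lceil2\nu_{j-1}\rceil\le3\nu_{j-1}$ coordinates. Let $W$ be the centered box with half-width $\epsilon_j=\sqrt{\lambda_j/(4Nd_j)}$ in these coordinates.

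Give every coordinate $a$ an independent random sign $s_a$. For $t$ in block $b$, draw $a(t,j)$ uniformly and independently from group $(b,j)$, and set
$$h_t(w)=-\sum_{j=1}^K\sqrt{\lambda_j}\,s_{a(t,j)}\,w_{a(t,j)}.$$
Since $\sum_j\lambda_j\le1$, the diameter and Lipschitz conditions hold.

Compare with the corner of $W$ that has signs $s_a$. Each of the $K$ terms of $h_t$ has nonnegative excess. Suppose that $h_t$ is served when fewer than $\nu_{j-1}$ losses of its block have been revealed. With probability at least $1/2$, none of them used coordinate $a(t,j)$, and its sign is then independent of the prediction. So term $j$ has expected excess at least
$$\tfrac12\sqrt{\lambda_j}\,\epsilon_j\ge\frac{\lambda_j}{4\sqrt{3N\nu_{j-1}}}.\tag{7}$$

*Counting.* Let $p_{b,j}$ be the number of losses of block $b$ served before round $(b+j)\tau-M'$, with $p_{b,j}=0$ for $b\ge N$. The window condition gives $p_{b,0}=0$. Let $j_b$ be the least $j\in\{1,\dots,K\}$ with $p_{b,j}\ge\nu_j$, if one exists.

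For $j=j_b$, each loss counted by $p_{b,j}$ is served when at most $p_{b,j-1}<\nu_{j-1}$ losses of the block have been revealed. By (6) and (7), block $b$ contributes expected regret at least
$$\frac{2^{K-j_b}\,\delta^{\alpha_K}}{64\sqrt{3N}}.\tag{8}$$

Now fix an integer $e$ with $K\le e<K+\lfloor T/\tau\rfloor$. There are $(e-K)\tau+\delta\le T$ rounds before round $e\tau-M'$. Blocks $b<e-K$ fill at most $(e-K)\tau$ of them, and blocks $b\ge e$ fill none. Hence $\sum_{j=1}^Kp_{e-j,j}\ge\delta$. By (6), some $j$ has $p_{e-j,j}\ge\nu_j$, and we charge $e$ to block $e-j$.

Block $b$ is charged at most $K-j_b+1\le2^{K-j_b}$ times, and there are $\lfloor T/\tau\rfloor\ge N/2$ charges. Summing (8) gives $R\ge\delta^{\alpha_K}\sqrt N/(128\sqrt3)$. ∎

Both upper bounds use the following standard inequality.

**Lemma A.1.** *Let $q(z)=\frac\mu2\|z-x\|^2$. The points (1) satisfy, for all $i$ and all $u\in W$,*
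$$\sum_{j\le i}a_j\big[\langle g_j,z_j-u\rangle+q(z_j)-q(u)\big]\le\frac{\|u-x\|^2}2-\frac{1+\mu A_i}2\|u-z_i^+\|^2+\frac12\sum_{j\le i}a_j^2\|g_j-\tilde g_j\|^2 .$$

*Proof.* Let $\psi_i(z)=\frac12\|z-x\|^2+\sum_{j\le i}a_j[\langle g_j,z\rangle+q(z)]$ and $\xi_j=a_j(g_j-\tilde g_j)$. The point $z_j$ minimizes the 1-strongly convex function $\psi_j-\langle\xi_j,\cdot\rangle$ on $W$. Thus, for $z\in W$,
$$\psi_j(z)\ge\psi_j(z_j)+\langle\xi_j,z-z_j\rangle+\tfrac12\|z-z_j\|^2\ge\psi_j(z_j)-\tfrac12\|\xi_j\|^2 .$$
It follows that
$$\min_W\psi_j\ge\min_W\psi_{j-1}+a_j[\langle g_j,z_j\rangle+q(z_j)]-\tfrac12\|\xi_j\|^2.$$
Sum over $j$, and use $\min_W\psi_0=0$ together with $\psi_i(u)\ge\min_W\psi_i+\frac{1+\mu A_i}2\|u-z_i^+\|^2$. ∎

For the next lemma, fix a block of the long-window algorithm and condition on all earlier blocks, so that $x$ is fixed. Let $F_i$ be the average of the losses of the block that are unserved just before batch $i$. Write $F=F_1$ and $\varepsilon=10r^3/(\tau H^2)$.

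**Lemma A.2.** *For every $i\le r$ and every fixed $u\in W$,*
$$\mathbb E[F_i(w_i)+q(w_i)]\le F(u)+q(u)+\frac1{A_i}\Big(\frac{\|u-x\|^2}2-\frac{1+\mu A_i}2\,\mathbb E\|u-z_i^+\|^2+\varepsilon\Big).$$

*Proof.* The first $j-1$ batches determine $z_j$, $w_j$ and $F_j$. Given these batches, $g_j$ has mean $\nabla F_j(w_j)$, and $F_{j+1}(w_j)$ has mean $F_j(w_j)$. Also $\mathbb EF_j(u)=F(u)$.

*Telescoping.* For $j\ge2$, let
$$D_j=F_j(w_{j-1})-F_j(w_j)-\langle\nabla F_j(w_j),w_{j-1}-w_j\rangle .$$
We have $a_j(z_j-w_j)=A_{j-1}(w_j-w_{j-1})$. Together with convexity, this gives
$$a_j\langle\nabla F_j(w_j),z_j-u\rangle\ge A_jF_j(w_j)-A_{j-1}F_j(w_{j-1})-a_jF_j(u)+A_{j-1}D_j,$$
where terms multiplied by $A_0$ are omitted. Since $\mathbb EF_j(w_{j-1})=\mathbb EF_{j-1}(w_{j-1})$, the expectations telescope:
$$\mathbb E\sum_{j\le i}a_j\langle g_j,z_j-u\rangle\ge A_i\big(\mathbb EF_i(w_i)-F(u)\big)+\sum_{j=2}^iA_{j-1}\mathbb ED_j.\tag{9}$$

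*Variance.* A sum of $N$ vectors of norm at most 1, sampled without replacement, has total variance at most $N$. We have $\operatorname{Var}N_j\le n_j$, and each $F_j$ averages at least $r\tau$ losses. Therefore
$$\mathbb E\|g_j-\nabla F_j(w_j)\|^2\le\frac2{n_j},\qquad\mathbb E\|\nabla F_j(w_{j-1})-\nabla F_{j-1}(w_{j-1})\|^2\le\frac1{r\tau}\le\frac1{n_{j-1}}.$$
Convexity and smoothness give $\|\nabla F_j(w_j)-\nabla F_j(w_{j-1})\|^2\le2\beta D_j$.

For $j\ge2$, split $g_j-g_{j-1}$ into four differences, passing through $\nabla F_j(w_j)$, $\nabla F_j(w_{j-1})$ and $\nabla F_{j-1}(w_{j-1})$. Since $n_j\ge n_{j-1}$, we obtain
$$\mathbb E\|g_j-g_{j-1}\|^2\le\frac{20}{n_{j-1}}+8\beta\,\mathbb ED_j.$$
Now $a_j^2=A_{j-1}/H=\theta_{j-1}/H^2$ and $H\ge4\beta$, so
$$\tfrac12a_j^2\,\mathbb E\|g_j-g_{j-1}\|^2\le\varepsilon/r+A_{j-1}\mathbb ED_j.\tag{10}$$
For $j=1$ we have $\frac12a_1^2\,\mathbb E\|g_1\|^2\le(1+2r^2)/(2\tau^2H^2)\le\varepsilon/r$.

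Substitute (9) and (10) into Lemma A.1. The terms $\mathbb ED_j$ cancel. Jensen's inequality $A_iq(w_i)\le\sum_{j\le i}a_jq(z_j)$ completes the proof. ∎

**Theorem 3** (long windows, accelerated regret). *If $r\ge2\Lambda$ and $3r\tau\le M$, then $R\le404\sqrt T+152\beta\tau/r+3\tau\sqrt r$.*

*Proof.* We first bound the loss of one block. Put
$$Y=\mathbb E[F_r(w_r)+q(w_r)],\qquad D^2=\mathbb E\|w_r-x\|^2,\qquad v=\mathbb Ew_r\in W .$$
Then $\|v-x\|\le D$. The vector $\xi=\nabla F_r(v)-\nabla F(v)$ satisfies $\mathbb E\|\xi\|^2\le2/B$. Using the $\mu$-strong convexity of $F_r+q$ and $\mathbb E(w_r-v)=0$, we get
$$Y\ge F(v)+q(v)+\mathbb E\Big[\langle\xi,w_r-v\rangle+\frac\mu2\|w_r-v\|^2\Big]\ge F(v)+q(v)-\frac1{\mu B}.$$

*Batches $i<r$.* By Lemma A.2 with $u=v$, the expected loss of batch $i$ is
$$n_i\,\mathbb EF_i(w_i)\le n_i\Big(Y+\frac1{\mu B}\Big)+\frac{n_i}{A_i}\Big(\frac{D^2}2+\varepsilon\Big),\qquad\text{where }\frac{n_i}{A_i}=\frac{\tau H}{r^2}.\tag{11}$$

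*The other losses.* The remaining $N=B-\sum_{i<r}N_i$ losses are all served at $w_r$, at total cost $NF_r(w_r)$. We have $\operatorname{Var}N\le r/4$ and $\mathbb E[F_r(x)\mid N]=F(x)$. By Cauchy–Schwarz and the Lipschitz condition,
$$\operatorname{Cov}(N,F_r(w_r))=\operatorname{Cov}(N,F_r(w_r)-F_r(x))\le\tfrac12\sqrt r\,D .$$
Hence
$$\mathbb E[NF_r(w_r)]\le\mathbb EN\cdot\Big(Y-\frac{\mu D^2}2\Big)+\frac{\sqrt rD}2.\tag{12}$$

Add (11) over $i<r$ to (12), and use $\mathbb EN=B-\sum_{i<r}n_i\ge r\tau$ and $\mu=2H/r^2$. The expected loss of the block is at most
$$BY+\frac{r^2}{4H}+\frac{10r^2}H-\frac{\tau H}{2r}D^2+\frac{\sqrt rD}2\ \le\ BY+\frac{11r^2}H,\tag{13}$$
because the last two terms on the left sum to at most $r^2/(8\tau H)$.

*Summing over blocks.* Since $\theta_{i+1}\ge\sqrt{\theta_i}$, we have $\theta_{\Lambda+1}\ge\tau^{-2^{-\Lambda}}\ge1/2$. From then on,
$$\sqrt{\theta_{i+1}}-\sqrt{\theta_i}=\Big(1+\sqrt{1+\theta_i^{-1/2}}\Big)^{-1}\ge\tfrac13 .$$
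Thus $\sqrt{\theta_r}\ge(r-\Lambda)/3\ge r/6$, and $1/A_r\le36H/r^2$.

Apply Lemma A.2 with $i=r$ to bound $Y$ in (13). For any fixed $u\in W$, the expected regret of the block is at most
$$\frac B2\Big(\mu+\frac1{A_r}\Big)\big(\|u-x\|^2-\mathbb E\|u-z_r^+\|^2\big)+\frac{B\varepsilon}{A_r}+\frac{11r^2}H .$$
The leading coefficient is the same for all blocks and is at most $38\tau H/r$. The last two terms total at most $731r^2/H$.

Since $z_r^+$ is the next center, the distances telescope. There are at most $T/(2r\tau)$ blocks, so together they contribute at most
$$\frac{38\tau H}r+\frac{366\,rT}{\tau H}\le404\sqrt T+\frac{152\beta\tau}r .$$
The losses served by the baseline add at most $\tau\sqrt r+\tau\sqrt{2r}\le3\tau\sqrt r$. That bound also covers the case $T<3r\tau$. ∎

**Lemma A.3.** *Let $V=\sum_{j=0}^Kn_{j+1}^2/n_j$. The short-window algorithm has regret at most*
$$2(K+2)^3\Gamma+\frac{TV}{2L\Gamma}+2M+L .$$

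*Proof.* The losses treated as zero cost at most $2M+L$, so it suffices to bound the regret on the sequence $(f_i)$. Let $\Phi_b$ be the sum of the losses in block $b$, which does not depend on the shuffle. Define
$$v_b=\arg\min_{z\in W}\Big\{\Phi_b(z)+\frac{\|z-x_b\|^2}{4\eta}\Big\}.$$
Fix $b$ and write $v=v_b$ and $y=y_b$. Let $U_l$ be the sum of $\|w_i-y\|^2$ over the indices of level $l$ in the block, and let $U=\sum_lU_l$. Note that $U_1=0$.

*Regret against $v$.* Level 1 contributes at most $n_1\|v-y\|\le\Gamma\|v-y\|^2+n_1^2/(2\Gamma n_0)$, since $n_0=1$.

Now let $I$ be a $j$-cell of the block, with $1\le j\le K$. The points $p_I$ and $v$ are determined by the shuffled losses before $I$. Given those losses, the losses inside $I$ are exchangeable. So $\mathbb E[f_i(p_I)-f_i(v)]$ is the same for every $i\in I$. For $i=\min I$, smoothness and convexity give
$$f_i(p_I)-f_i(v)\le\langle g_i,p_I-v\rangle+\beta\|p_I-y\|^2+\beta\|w_i-y\|^2 .$$
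Lemma A.1, applied to the $n_j$ steps of copy $j$, gives
$$\sum_I\Big[\langle g_{\min I},p_I-v\rangle+\frac{\Gamma}{2n_{j+1}}\|p_I-y\|^2\Big]\le\frac\Gamma{\rho_j}\|v-y\|^2+\frac{n_{j+1}}{2\Gamma}.$$

The indices $\min I$ are exactly those of level at most $j$. Also $U_{j+1}=(\rho_j-1)\sum_I\|p_I-y\|^2$ and $\Gamma/(2n_{j+1})\ge2\beta m_{j+1}$. Multiplying by $\rho_j-1$, we find that the expected regret of level $j+1$ against $v$ is at most
$$\mathbb E\Big[\Gamma\|v-y\|^2+\frac{n_{j+1}^2}{2\Gamma n_j}-\beta(2m_{j+1}-1)U_{j+1}+\beta(\rho_j-1)\sum_{l\le j}U_l\Big].$$

We sum over the levels. Since $\sum_{j=l}^K(\rho_j-1)\le\sum_{j=l}^K(m_j-m_{j+1})=m_l-1$, each $U_l$ with $l\ge2$ receives a coefficient of at most $-\beta m_l\le-\beta$. Hence
$$\mathbb E\Big[\sum_{i\in\text{block }b}f_i(w_i)-\Phi_b(v)+\beta U\Big]\le(K+1)\Gamma\,\mathbb E\|v-y\|^2+\frac V{2\Gamma}.\tag{14}$$

*From $v$ to a fixed $u$.* Let $\Psi(z)=\sum_{i\in\text{block }b}[f_i(w_i)+\langle g_i,z-w_i\rangle]$. By smoothness and convexity,
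$$\Phi_b(z)-\beta L\|z-y\|^2-\beta U\le\Psi(z)\le\Phi_b(z).$$
The point $x_{b+1}$ minimizes $\Psi+\|\cdot-x_b\|^2/(2\eta)$ on $W$. Put $Z_b=\|v_b-x_b\|^2+\|x_{b+1}-x_b\|^2$. Strong convexity, followed by the definition of $v_b$, gives
$$\begin{aligned}\Phi_b(u)+\frac{\|u-x_b\|^2-\|u-x_{b+1}\|^2}{2\eta}&\ge\Psi(x_{b+1})+\frac{\|x_{b+1}-x_b\|^2}{2\eta}\\&\ge\Phi_b(v_b)+\frac{Z_b}{4\eta}-\beta L\|x_{b+1}-y_b\|^2-\beta U .\end{aligned}$$

Combine this with (14) and sum over the at most $T/L$ blocks. The regret is at most
$$\frac1{2\eta}+\frac{TV}{2L\Gamma}+\mathbb E\sum_b\Big[(K+1)\Gamma\|v_b-y_b\|^2+\beta L\|x_{b+1}-y_b\|^2-\frac{Z_b}{4\eta}\Big].$$

Each of $v_b-y_b$ and $x_{b+1}-y_b$ is a sum of at most $K+2$ differences whose squared norms appear in $\sum_bZ_b$. In either family, a given difference occurs for at most $K+2$ values of $b$. So both $\sum_b\|v_b-y_b\|^2$ and $\sum_b\|x_{b+1}-y_b\|^2$ are at most $(K+2)^2\sum_bZ_b$.

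Since $\beta L\le\Gamma$ and $1/(4\eta)=(K+2)^3\Gamma$, the last sum in the regret bound is nonpositive. ∎

**Theorem 4** (short windows, exact exponents). *If $M<6\Lambda\tau$, then $R=O(k^2S+k^3\beta\tau+k\tau)$.*

*Proof.* The baseline has regret $O(S)$ if $\tau$ is below a universal constant, or if $k=1$ and $\Delta>\tau/32$. We exclude these cases.

Set $(K,\delta)=(k,\Delta)$ if $\Delta\le\tau/32$, and $(K,\delta)=(k-1,0)$ otherwise. In both cases,
$$1\le K\le6\Lambda,\qquad\delta\le\tau/32,\qquad M\ge K\tau-\delta,\qquad\sqrt{T/\tau}\,(\delta^{\alpha_K}+\tau^{\alpha_{K+1}})\le32S .$$

Define $\nu_*$ by $\nu_*^{\alpha_K+1/2}=\tau$. Then $\nu_*\ge\tau^{2/3}$ and $\nu_*^{\alpha_K}=\tau/\sqrt{\nu_*}=\tau^{\alpha_{K+1}}$. Put
$$\nu=\min\{\tau/16,\ \max\{2\delta,\nu_*\}\},\qquad\nu_j=\nu^{2\alpha_K(1-2^{-j})}\quad(0\le j\le K).$$
Thus $\nu_0=1$, $\nu_K=\nu$ and $\nu_{j+1}^2/\nu_j=\nu^{2\alpha_K}$. For $1\le j\le K$, let $m_j$ be the largest power of two not exceeding $\tau/\nu_j$. Let $L=m_1\lceil\tau/m_1\rceil$. Then $\tau\le L<\tau+m_1\le2\tau$, and $\nu_j\le n_j\le4\nu_j$ for $0\le j\le K$.

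We check (2). Since $\nu_1=\nu^{\alpha_K}\ge\sqrt\tau/4$, we have $m_1\le4\sqrt\tau$. For $\tau$ above a universal constant, this gives $(K+1)m_1\le\tau^{2/3}/2\le\nu/2$. Using $\nu\le c\le4K\nu$ and $2\delta\le\nu\le\tau/16$, we obtain
$$KL-c+m_1\le K\tau-\nu/2\le M,\qquad c+m_1\le K\tau/4+\tau/32\le M .$$

Finally,
$$V\le16K\nu^{2\alpha_K}+4\tau^2/\nu=O\big(K(\delta^{\alpha_K}+\tau^{\alpha_{K+1}})^2\big),$$
so $\sqrt{TV/L}=O(\sqrt K\,S)$. Lemma A.3 with $\Gamma=4\beta L+(K+2)^{-3/2}\sqrt{TV/L}$ gives the claim. ∎

**Theorem 5 and Corollary 6** (minimax regret and the window it requires).

*Proof.* The lower bounds in Theorem 5 follow from Theorems 1 and 2. For the upper bounds, the baseline suffices when $Q=\sqrt{\tau T}$, so assume that $Q=\tau(1+\beta^{1/3}+\beta/k)$.

If $M<6\Lambda\tau$, then $k\le6\Lambda$, and Theorem 4 gives $R=O(k^4(S+Q))$.

If $M\ge6\Lambda\tau$, apply Theorem 3 with
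$$r=\min\big\{\lfloor M/(3\tau)\rfloor,\ \max\{2\Lambda,\lceil\beta^{2/3}\rceil\}\big\}.$$
This gives $R=O(\sqrt T+Q+\tau\sqrt\Lambda)$, which is $O(\sqrt\Lambda\,(S+Q))$. When $T\ge\Lambda\tau^2$, we have $\tau\sqrt\Lambda\le\sqrt T$. Since $k=\Theta(M/\tau)$, the second statement of Theorem 5 follows.

Sufficiency in Corollary 6 follows from that statement. For necessity, suppose that $R=O(\sqrt T)$ as $\tau\to\infty$. Theorem 2 gives $\tau^{1/(2^{k+2}-2)}=O(1)$, so $k\ge\log_2\log_2\tau-O(1)$. In particular, $M\ge k\tau/2$ for large $\tau$.

Since $\sqrt{\tau T}/\sqrt T\to\infty$, Theorem 1 gives $\tau\beta^{1/3}+\beta\tau/k=O(\sqrt T)$. Hence $\beta=O(T^{3/2}/\tau^3)$ and $M=\Omega(\tau\log\log\tau+\beta\tau^2/\sqrt T)$. ∎
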